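# A SHORT PROOF OF SUPERLINEAR CONVERGENCE FOR SELF-ADAPTIVE PROXIMAL POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager and Zhang proved that an inexact proximal point method in a Hilbert space, with regularization parameter $\mu(x)=\beta\|f'[x]\|^\eta$ and $\eta\in(0,2)$, converges locally with order $1+\eta$ to a set of possibly nonisolated minimizers. They assume quadratic growth, a Lipschitz continuous second derivative, and a locally convex solution set. A short, self-contained proof is given here. It rests on one estimate, a consequence of the symmetry of the second derivative, which takes the place of monotonicity in the classical bound for a proximal step. The proof needs only quadratic growth and a continuous second derivative near a minimizer, and it allows any relative error tolerance below 1. The three other convergence theorems of Hager and Zhang are also recovered, under their original hypotheses and with constants at least as good.

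**Key words.** proximal point, nonisolated minimizers, quadratic growth, superlinear convergence

**AMS subject classifications.** 90C26, 90C48, 65K05

## 1. Introduction

Let $f$ be a real-valued function on a real Hilbert space $\mathcal H$, and consider the problem

$$\min\{f(x):x\in\mathcal H\}.\tag{1.1}$$

Suppose that its solution set $X$ is nonempty and closed. We write $f^*$ for the optimal value and $D(x)$ for the distance from $x$ to $X$. A proximal point method passes from $x_k$ to an approximate minimizer $x_{k+1}$ of

$$F_k(x)=f(x)+\frac{\mu_k}{2}\|x-x_k\|^2 .$$

For convex $f$, Rockafellar [10] obtained superlinear convergence to a unique solution as $\mu_k\to0$, and Luque [7] allowed multiple solutions. Both use a growth condition on the inverse of the subdifferential. Hager and Zhang [3] studied the self-adaptive choice

$$\mu_k=\beta\|f'[x_k]\|^\eta,\qquad \beta>0,\tag{1.2}$$

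in finite dimensions, and in [2] they treated nonconvex functions on a Hilbert space. Their basic hypothesis is quadratic growth near a point $\hat x\in X$: for some $\alpha,\rho>0$,

$$f(x)-f^*\ge\alpha D(x)^2\quad\text{if }\|x-\hat x\|\le\rho.\tag{1.3}$$

Two implementable acceptance tests are analyzed in [2]. We combine them into a single test with parameters $\theta\in[0,1)$ and $\kappa\ge0$:

**(C)** $\;F_k(x_{k+1})\le f(x_k)\;$ and $\;\|\partial F_k(x_{k+1})\|_{\inf}\le\mu_k\big(\theta\|x_{k+1}-x_k\|+\kappa\|\partial f(x_k)\|_{\inf}\big)$.

Here $\partial$ is the basic subdifferential [8], and $\|S\|_{\inf}$ is the distance from the origin to the set $S$. Criterion (C1) of [2] is the case $\theta=0$, $\kappa=1$. Criterion (C2) is the case $\kappa=0$, and it is posed in [2] with $\theta<1/\sqrt2$.

The main result of Hager and Zhang [2, Thm. 4.4] assumes (1.3), Lipschitz continuity of $f''$ near $\hat x$, convexity of $X$ near $\hat x$, and a further restriction on $\theta$. It asserts that for the rule (1.2) with $\eta\in(0,2)$, iterates that start near $\hat x$ and satisfy (C1) or (C2) converge to a minimizer, with $D(x_{k+1})=O(D(x_k)^{1+\eta})$.

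The difficulty is to show that the step $\|x_{k+1}-x_k\|$ is $O(D(x_k))$. The only earlier proof known to us is the one in [2]. It first derives an error bound for $f'$. It then constructs a thin convex neighborhood of $X$ on which $F_k$ is strongly convex and minimizes $F_k$ over that neighborhood. Finally, it shows by induction, for each criterion, that $x_{k+1}$ lies in the neighborhood, and it estimates the step a second time.

Our proof uses no convex neighborhood and no auxiliary minimization. When $f$ is convex, the step is controlled by the inequality $\langle f'[y],y-q\rangle\ge0$ for $q\in X$, as in [7, 10]. We show that when $f$ is twice continuously differentiable, any $\epsilon>0$ satisfies

$$\big|\langle f'[y],y-q\rangle-2(f(y)-f^*)\big|\le2\epsilon D(y)\|y-q\|\tag{1.4}$$

for all $y\in\mathcal H$ and $q\in X$ close enough to $\hat x$. Together with (1.3), this one estimate gives both the error bound for $f'$ and the bound for the step. As a by-product, the convexity of $X$, the Lipschitz continuity of $f''$, and all restrictions on $\theta$ other than $\theta<1$ disappear.

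The closest antecedents of (1.4) are the aiming conditions that Liu, Drusvyatskiy, Belkin, Davis, and Ma [6] use to study stochastic gradient methods in finite dimensions. Under quadratic growth and a Lipschitz second derivative, they bound $\langle f'[y],y-q\rangle$ from below by nearly $2(f(y)-f^*)$ when $q$ is a minimizer nearest to $y$. Their uniform aiming condition, which they verify for a class of least squares problems, admits any minimizer $q$ in a ball, with an error proportional to $D(y)$. Estimate (1.4) is of this type. The additional factor $\|y-q\|$ in its error term is what our argument needs.

Other ingredients are also known. The error bound for $f'$ appears in [2, Lem. 2.1] and, with a nearly optimal constant in finite dimensions, in Rebjock and Boumal [9, Prop. 2.8]. From [2] we take the use of the descent test to localize $x_{k+1}$, and the use of the error bound to estimate $D(x_{k+1})$. The passage from one-step estimates to convergence is standard; see Yamashita and Fukushima [11] and Fischer [1]. We prove all of these facts in the form needed here.

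In related directions, Liao, Ding, and Zheng [5] study linear convergence of proximal point methods under error bound conditions. Lee and Wright [4] obtain superlinear rates for Newton-like methods with a damping rule similar to (1.2). Their subproblems, unlike $F_k$, are strongly monotone by construction.

Section 2 proves (1.4), and section 3 proves the main theorem. Section 4, which is not needed for the main theorem, recovers Theorems 3.2, 4.2, and 4.6 of [2].

**1.1. Notation.** The closed ball of radius $r$ about $\hat x$ is $\mathcal B_r$. We regard the Fréchet derivative $f'[x]$ as a vector in $\mathcal H$ and $f''[x]$ as a self-adjoint operator on $\mathcal H$. Where $f$ is continuously differentiable, $\partial f(x)=\{f'[x]\}$. As in [2], the parameters $\mu_k$ are positive while the method runs. If (1.2) gives $\mu_k=0$, the method stops, and we set $x_{k+1}=x_k$. When $\eta=0$, we read $\|f'[x]\|^\eta$ as 1.

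## 2. An estimate for the derivative near the solution set

Sections 2 and 3 use two hypotheses:

**(H1)** The growth condition (1.3) holds at $\hat x\in X$.

**(H2)** $f$ is twice continuously Fréchet differentiable in $\mathcal B_\rho$, and $L$ is a Lipschitz constant for $f'$ there.

Such an $L$ exists if $\rho$ is small, or if $f''$ is Lipschitz continuous in $\mathcal B_\rho$.

Given $\epsilon>0$, choose $\delta\in(0,\rho)$ so that

$$\|f''[u]-f''[v]\|\le\epsilon\quad\text{for all }u,v\in\mathcal B_\delta.\tag{2.1}$$

If $y\in\mathcal B_{\delta/2}$, then every point outside $\mathcal B_\delta$ is farther from $y$ than $\hat x$ is. Hence $D(y)$ is the distance from $y$ to $X\cap\mathcal B_\delta$. Since $f'$ vanishes on this set, (H2) gives

$$\|f'[y]\|\le LD(y)\quad\text{and}\quad 2(f(y)-f^*)\le LD(y)^2\qquad\text{for }y\in\mathcal B_{\delta/2}.\tag{2.2}$$

**LEMMA 2.1.** *If* (H2) *and* (2.1) *hold, then* (1.4) *holds for all $y\in\mathcal B_{\delta/2}$ and $q\in X\cap\mathcal B_\delta$. If* (H1) *also holds, then*

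$$\|f'[y]\|\ge2(\alpha-\epsilon)D(y)\quad\text{for }y\in\mathcal B_{\delta/2}.\tag{2.3}$$

*Proof.* For $p\in X\cap\mathcal B_\delta$, define

$$A_p=\int_0^1f''[p+\xi(y-p)]\,d\xi,\qquad G_p=\int_0^12(1-\xi)f''[p+\xi(y-p)]\,d\xi .$$

These self-adjoint operators are averages of values of $f''$ on $\mathcal B_\delta$, so any two of them differ in norm by at most $\epsilon$. Taylor's formula gives

$$f'[y]=A_p(y-p)=A_q(y-q),\qquad 2(f(y)-f^*)=\langle G_p(y-p),y-p\rangle .$$

By symmetry, $\langle A_q(y-p),y-q\rangle=\langle y-p,f'[y]\rangle=\langle A_p(y-p),y-p\rangle$. Therefore

$$\langle f'[y],y-q\rangle-2(f(y)-f^*)=\langle(A_p-A_q)(y-p),y-q\rangle+\langle(A_p-G_p)(y-p),y-p\rangle .$$

The right side has absolute value at most $\epsilon\|y-p\|(\|y-q\|+\|y-p\|)$. Let $\|y-p\|$ tend to $D(y)$, which is at most $\|y-q\|$. This proves (1.4).

By (1.4) and (1.3),

$$\|f'[y]\|\,\|y-q\|\ge2\alpha D(y)^2-2\epsilon D(y)\|y-q\|.$$

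Letting $\|y-q\|$ tend to $D(y)$ gives (2.3). ∎

## 3. Convergence analysis for the self-adaptive parameter

We begin with a single iteration.

**PROPOSITION 3.1.** *Assume* (H1) *and* (H2). *Let $\beta>0$, $\eta\in[0,2)$, and $0<\epsilon<\alpha(1-\theta)/2$, and define*

$$c=\frac{1+\theta+2\kappa L}{2\alpha(1-\theta)-4\epsilon},\qquad\tau=\frac{1+\kappa L+2\epsilon c}{1-\theta}.$$

*For all sufficiently small $r>0$, the following holds. If $x_k\in\mathcal B_r$, $\mu_k\ge\beta\|f'[x_k]\|^\eta$, and $x_{k+1}$ satisfies* (C), *then*

$$\|x_{k+1}-x_k\|\le\tau D(x_k)\quad\text{and}\quad D(x_{k+1})\le c\mu_kD(x_k).\tag{3.1}$$

*Proof.* Take $\delta$ as in (2.1). Since $\eta<2$, all small $r$ satisfy

$$r+\left(\frac{Lr^{2-\eta}}{\beta\alpha^\eta}\right)^{1/2}\le\frac\delta2.\tag{3.2}$$

Write $x=x_k$, $y=x_{k+1}$, $\mu=\mu_k$, $d=D(x)$, and $s=\|y-x\|$. If $d=0$, then $y=x$, by the first inequality in (C) or by the stopping convention, and (3.1) holds. So let $d>0$.

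Since $2(\alpha-\epsilon)\ge\alpha$, (2.3) gives $\mu\ge\beta(\alpha d)^\eta>0$. The first inequality in (C) and (2.2) give

$$\mu s^2\le2(f(x)-f^*)\le Ld^2 .$$

Thus $s^2\le Ld^{2-\eta}/(\beta\alpha^\eta)$. As $d\le r$, it follows from (3.2) that $y\in\mathcal B_{\delta/2}$, so Lemma 2.1 applies at $y$.

Put $t=D(y)/\mu$ and $\sigma=\theta s+\kappa Ld$. By (2.2) and the second inequality in (C),

$$\|f'[y]+\mu(y-x)\|\le\mu\sigma.\tag{3.3}$$

Hence $\|f'[y]\|\le\mu(s+\sigma)$, and (2.3) yields

$$2(\alpha-\epsilon)t\le(1+\theta)s+\kappa Ld.\tag{3.4}$$

Next let $q\in X\cap\mathcal B_\delta$. Since $f(y)\ge f^*$, (1.4) gives $\langle f'[y],y-q\rangle\ge-2\epsilon\mu t\|y-q\|$. Combined with (3.3), this shows that

$$\langle y-x,y-q\rangle\le\lambda\|y-q\|,\quad\text{where }\lambda=\sigma+2\epsilon t.$$

Consequently,

$$\|x-q\|^2=s^2-2\langle y-x,y-q\rangle+\|y-q\|^2\ge s^2-2\lambda\|y-q\|+\|y-q\|^2\ge s^2-\lambda^2.\tag{3.5}$$

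Taking the infimum over $q$ gives $s^2\le d^2+\lambda^2$. Hence $s\le d+\lambda$, that is,

$$(1-\theta)s\le(1+\kappa L)d+2\epsilon t.\tag{3.6}$$

Add $1-\theta$ times (3.4) to $1+\theta$ times (3.6). The terms in $s$ cancel, leaving

$$\big(2\alpha(1-\theta)-4\epsilon\big)t\le(1+\theta+2\kappa L)d.$$

Thus $t\le cd$, and then (3.6) gives $s\le\tau d$. ∎

The next lemma turns one-step estimates into convergence. It uses no property of $f$.

**LEMMA 3.2.** *Let $r,\tau>0$, $\gamma\in(0,1)$, and $c_1=\tau/(1-\gamma)$. Suppose that for each $k$,*

(i) *$\|x_{k+1}-x_k\|\le\tau D(x_k)$ if $x_k\in\mathcal B_r$;*

(ii) *$D(x_{k+1})\le\gamma D(x_k)$ if $x_k,x_{k+1}\in\mathcal B_r$.*

*If $(1+c_1)\|x_0-\hat x\|\le r$, then the sequence stays in $\mathcal B_r$ and converges to some $x^*\in X$, and*

$$\|x_k-x^*\|\le c_1D(x_k)\le c_1\gamma^kD(x_0)\quad\text{for all }k.\tag{3.7}$$

*Proof.* Let $V_k=\|x_k-\hat x\|+c_1D(x_k)$, so that $V_0\le r$. Suppose that $V_k\le r$. Then $x_k\in\mathcal B_r$, and (i) with $\tau\le c_1$ gives $x_{k+1}\in\mathcal B_r$. By (i) and (ii),

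$$V_{k+1}\le\|x_k-\hat x\|+(\tau+c_1\gamma)D(x_k)=V_k .$$

By induction, the sequence stays in $\mathcal B_r$ and both estimates hold at every step. Summing a geometric series gives $\sum_{j\ge k}\|x_{j+1}-x_j\|\le c_1D(x_k)$. So the sequence has a limit $x^*$ that satisfies (3.7). Finally, $x^*\in X$ because $D(x_k)\to0$ and $X$ is closed. ∎

**THEOREM 3.3.** *Suppose that* (H1) *and* (H2) *hold, together with*

**(H3)** *The iterates satisfy* (C) *with $\theta\in[0,1)$ and $\kappa\ge0$, and $\mu_k=\beta\|f'[x_k]\|^\eta$ with $\beta>0$ and $\eta\in(0,2)$.*

*There are positive constants $r_0$, $c_1$, and $c_2$, independent of the iterates, with the following property. If $x_0\in\mathcal B_{r_0}$, then the iterates stay in $\mathcal B_\rho$ and converge to some $x^*\in X$, and for all $k$,*

$$\|x_k-x^*\|\le c_12^{-k}D(x_0),\tag{3.8}$$

$$D(x_{k+1})\le c_2\mu_kD(x_k)\le\beta c_2L^\eta D(x_k)^{1+\eta},\tag{3.9}$$

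$$\|x_{k+1}-x^*\|\le\beta c_1c_2L^\eta\|x_k-x^*\|^{1+\eta}.\tag{3.10}$$

*Proof.* Apply Proposition 3.1 with $\epsilon=\alpha(1-\theta)/4$, and let $c_2=c$. Take $r$ so small that (3.2) holds and $c\beta(Lr)^\eta\le1/2$. If $x_k\in\mathcal B_r$, then (2.2) gives

$$\mu_k\le\beta L^\eta D(x_k)^\eta\le\frac1{2c}.$$

By (3.1), Lemma 3.2 applies with $\gamma=1/2$, $c_1=2\tau$, and $r_0=r/(1+c_1)$. This gives convergence and (3.8). All iterates lie in $\mathcal B_r$, so (3.1) and the bound on $\mu_k$ give (3.9). Finally, (3.10) follows from (3.7), (3.9), and $D(x_k)\le\|x_k-x^*\|$. ∎

The hypotheses of [2, Thm. 4.4] imply (H1)–(H3), and its estimates are (3.8) and (3.9). That theorem is therefore proved in full.

*Remark.* Theorem 3.3 fails for $\theta=1$. Let $f(u,v)=v^2/2$ on $\mathbb R^2$, $\hat x=0$, and $x_0=(0,h)$ with $h>0$ small, so that $\mu_0=\beta h^\eta$. Choose $x_1=(u,0)$ with $\mu_0(u^2+h^2)=h^2$. Then (C) holds with $\theta=1$ and $\kappa=0$, and the method stops at $x^*=x_1$. But $\|x_0-x^*\|/D(x_0)=\mu_0^{-1/2}$ is unbounded as $h\to0$, so no constant $c_1$ satisfies (3.8).

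## 4. Convergence analysis for bounded parameters

The three remaining convergence theorems of [2] also follow from Lemma 3.2. In the proofs, $x$, $y$, $\mu$, $d$, and $s$ have the same meaning as in the proof of Proposition 3.1. We start with smooth functions.

**THEOREM 4.1.** *Assume* (H1) *and* (H2). *Let the iterates satisfy* (C) *with $\mu_k\in[\beta_0,\beta_1]$, where $\beta_0>0$, and suppose that*

$$c_*\beta_1<\gamma<1,\qquad c_*=\frac{1+\theta+2\kappa L}{2\alpha(1-\theta)}.$$

*If $x_0$ is close enough to $\hat x$, then the iterates stay in $\mathcal B_\rho$, converge to some $x^*\in X$, and satisfy* (3.7) *for a constant $c_1$.*

*Proof.* In Proposition 3.1, take $\eta=0$, $\beta=\beta_0$, and $\epsilon$ so small that $c\beta_1\le\gamma$. Then apply Lemma 3.2. ∎

In [2, Thm. 4.6] the rate is $\gamma=\beta_1\Lambda/\alpha$, where $\Lambda\ge L+1$ for (C1) and $\Lambda\ge(1+\theta)/\sqrt{1-2\theta^2}$ for (C2). In both cases $c_*<\Lambda/\alpha$. For (C1), this holds because $\alpha c_*=L+1/2$. For (C2), it holds because $4(1-\theta)^2-(1-2\theta^2)=6\theta^2-8\theta+3>0$. Thus Theorem 4.1 contains that result.

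Next we consider the almost exact iterates of [2], which are defined by

**(C0)** $\;F_k(x_{k+1})\le f^*+\tfrac12(\mu_k+\mu_k^2)D(x_k)^2$.

**THEOREM 4.2.** *Assume* (H1), *and let the iterates satisfy* (C0) *with $\mu_k\in(0,\beta]$. Put*

$$c=\frac{1+\sqrt{1+2\alpha}}{2\alpha},\qquad\tau=\sqrt{1+\beta}.$$

*Suppose that $c\beta\le\gamma<1$ and $(1+c_1)\|x_0-\hat x\|\le\rho$, where $c_1=\tau/(1-\gamma)$. Then the iterates stay in $\mathcal B_\rho$, converge to some $x^*\in X$, and satisfy* (3.1) *and* (3.7).

*Proof.* Criterion (C0) reads $2(f(y)-f^*)\le\mu(d^2-s^2)+\mu^2d^2$. The left side is nonnegative, so $s\le\tau d$. Also $d^2-s^2\le2d(d-s)\le2dD(y)$. If $y\in\mathcal B_\rho$, then (1.3) gives

$$2\alpha D(y)^2\le2\mu dD(y)+\mu^2d^2 .$$

Solving this quadratic inequality yields $D(y)\le c\mu d$. Now apply Lemma 3.2 with $r=\rho$. ∎

Since $(1+\sqrt{1+2\alpha})^2\le4+4\alpha$, the rate $\gamma=\beta\sqrt{3(1+\beta)(3+4\alpha)}/(2\alpha)$ of [2, Thm. 3.2] satisfies $c\beta\le\gamma$. Thus Theorem 4.2 contains that result.

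For the convex case we need two standard facts about the basic subdifferential [8, Prop. 1.107 and Thm. 1.89]. First, $\partial F_k(y)=\partial f(y)+\mu(y-x)$. Second, each $w\in\partial f(y)$ is a weak limit of vectors $w_n$ such that

$$\liminf_{z\to y_n}\frac{f(z)-f(y_n)-\langle w_n,z-y_n\rangle}{\|z-y_n\|}\ge-\epsilon_n,\tag{4.1}$$

where $y_n\to y$, $f(y_n)\to f(y)$, and $\epsilon_n\to0$.

**THEOREM 4.3.** *Suppose that the following hold:*

**(K1)** *$\|\partial f(z)\|_{\inf}\ge\alpha D(z)$ for $z\in\mathcal B_\rho$, where $\alpha>0$.*

**(K2)** *The set $\mathcal L=\{z:f(z)\le f(x_0)\}$ is convex, $f$ is convex on $\mathcal L$, and $\|\partial f(z)\|_{\inf}\le LD(z)$ for $z\in\mathcal L$.*

**(K3)** *$\mu_k\in(0,\beta]$. Either* (C1) *is used, $\tau\ge\sqrt{1+L^2}$, and $\Lambda=L+\tau$; or* (C2) *is used with $\theta<1$, $\tau\ge1/\sqrt{1-\theta^2}$, and $\Lambda=(1+\theta)\tau$.*

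**(K4)** *$\gamma=\beta\Lambda/\alpha<1$ and $(1+c_1)\|x_0-\hat x\|\le\rho$, where $c_1=\tau/(1-\gamma)$.*

*Then the iterates stay in $\mathcal B_\rho$, converge to some $x^*\in X$, and satisfy* (3.7), *as well as* (3.1) *with $c=\Lambda/\alpha$.*

*Proof.* The descent test keeps all iterates in $\mathcal L$. Hence $\|\partial F_k(y)\|_{\inf}\le\mu\sigma$, where $\sigma=Ld$ for (C1) and $\sigma=\theta s$ for (C2).

We claim that $s\le\tau d$. We may assume that $s>0$, so that $f(y)<f(x_0)$. Let $q\in X$ and $w\in\partial f(y)$. For large $n$, the point $y_n$ in (4.1) lies in $\mathcal L$, so $f\le f(y_n)$ on the segment from $y_n$ to $q$. Taking $z$ on this segment gives $\langle w_n,y_n-q\rangle\ge-\epsilon_n\|y_n-q\|$. In the limit, $\langle w,y-q\rangle\ge0$. Therefore

$$\mu\langle y-x,y-q\rangle\le\|w+\mu(y-x)\|\,\|y-q\| .$$

Taking the infimum over $w$ gives $\langle y-x,y-q\rangle\le\sigma\|y-q\|$. Now (3.5) with $\lambda=\sigma$ shows that $s^2\le d^2+\sigma^2$, and the claim follows from (K3).

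If $y\in\mathcal B_\rho$, then (K1) gives $\alpha D(y)\le\mu(s+\sigma)\le\mu\Lambda d$. Apply Lemma 3.2 with $r=\rho$. ∎

The values $\tau^2=1+2L^2$ and $\tau^2=1/(1-2\theta^2)$ used in [2, Thm. 4.2] satisfy (K3). Thus Theorem 4.3 contains that result.

## 5. Final discussion

For a twice continuously differentiable function with quadratic growth, local convergence of order $1+\eta$ under the rule (1.2), with $\eta\in(0,2)$, follows from (1.4) and the two linear inequalities (3.4) and (3.6). The error in (1.4) contains the factor $D(y)$, which by (3.4) is of order $\mu_k$ times $\|x_{k+1}-x_k\|+D(x_k)$. The error therefore stays small after division by $\mu_k$, and no comparison between $\mu_k$ and the negative curvature of $f$ is needed. The condition $\eta<2$ serves only to keep the next iterate near $\hat x$.

Because the shape of $X$ plays no role, Theorem 3.3 also covers curved solution sets, such as the parabola on which $f(u,v)=(v-u^2)^2$ is minimized. As in [2], the results are local and concern any sequence that passes the acceptance test. They do not address the cost of computing such a sequence.

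## REFERENCES

[1] A. Fischer, *Local behavior of an iterative framework for generalized equations with nonisolated solutions*, Math. Program., 94 (2002), pp. 91–124.

[2] W. W. Hager and H. Zhang, *Asymptotic convergence analysis of a new class of proximal point methods*, SIAM J. Control Optim., 46 (2007), pp. 1683–1704.

[3] W. W. Hager and H. Zhang, *Self-adaptive inexact proximal point methods*, Comput. Optim. Appl., 39 (2008), pp. 161–181.

[4] C.-P. Lee and S. J. Wright, *Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions*, preprint, arXiv:2602.10470, 2026.

[5] F.-Y. Liao, L. Ding, and Y. Zheng, *Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods*, preprint, arXiv:2312.16775.

[6] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, and Y.-A. Ma, *Aiming towards the minimizers: Fast convergence of SGD for overparametrized problems*, preprint, arXiv:2306.02601, 2023.

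[7] F. J. Luque, *Asymptotic convergence analysis of the proximal point algorithm*, SIAM J. Control Optim., 22 (1984), pp. 277–293.

[8] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer-Verlag, Berlin, 2006.

[9] Q. Rebjock and N. Boumal, *Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions*, preprint, arXiv:2303.00096, 2023.

[10] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[11] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg-Marquardt method*, in Topics in Numerical Analysis, Comput. Suppl. 15, Springer-Verlag, Vienna, 2001, pp. 239–249.
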